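\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem*{exone}{Example 1}
\newtheorem*{extwo}{Example 2}

\newcommand{\ud}{\,\textnormal{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Dlo}{\underline{D}}
\newcommand{\Dup}{\overline{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gr}{gr}

\title{Directional differentiability of norms of value functions:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
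We give a short, self-contained proof of the main result of Firpo, Galvao and Parker on the Hadamard directional differentiability of $L_p$ functionals of a value function, $1 \leq p \leq \infty$. One elementary inequality for suprema, applied three times, replaces their analysis of a maximin map. The original statement is false in three places. Most importantly, the supremum norm of a nonzero value function may have no directional derivative, even for a Lipschitz objective function and a linear direction. We prove each original assertion at every objective function for which it is true, and identify those functions exactly. We also give a necessary and sufficient condition for differentiability of the supremum norm and find the derivative whenever that condition holds.
\end{abstract}

\textbf{Keywords:} value function, directional differentiability, minimax, delta method

\textbf{JEL codes:} C12, C14, C61

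\section{Introduction}

A value function records the best attainable level of an objective function for each value of a parameter. Bounds on the distribution of a treatment effect and the profit function of a firm are familiar instances. Tests and confidence bands for such a function are built from its norms, and their limiting distributions can be found by the delta method if the norms are Hadamard directionally differentiable in the objective function \citep{Shapiro91, Duembgen93, FangSantos19}. The main result of \citet{FGP}, henceforth FGP, asserts this differentiability at every bounded objective function. Their Theorem 3.2 treats the supremum norm, their Theorem 3.3 treats $L_p$ norms, and each includes a one-sided variant.\footnote{Statements and numbering refer to the version of arXiv:1911.10215 whose proofs appear in Appendix B of a supplement. The version dated April 2021 states part 4 of Theorem 3.2 in the correct form given below.}

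This paper gives a simpler proof. FGP start from the known derivative of the supremum map. They then differentiate a maximin map through nested selections of near-optimizers (their Lemma B.1), and reconcile the resulting limits in a further lemma. We use none of these results. Instead we bound the difference quotient of a supremum from both sides \emph{at a fixed step size}. Because the step size is fixed, the direction is allowed to depend on it. The difference quotient of the inner problem can therefore serve as the direction in the outer problem, and the nested problem needs no analysis of its own.

The result cannot be proved exactly as printed, because three of its assertions are false. First, part 1 of their Theorem 3.2 can fail when the supremum norm is determined by the negative part of the value function: the formula can be wrong, and the derivative need not exist. Second, the formula in part 4 of that theorem overlooks points where the value function is close to zero without vanishing. Third, parts 1 and 3 of their Theorem 3.3 lack a term when $p = 1$. We prove all the other assertions as stated. We prove these three under conditions that are necessary as well as sufficient, and supply the correct derivative at every remaining objective function at which the map is differentiable.

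Several ingredients come from earlier work. The study of derivatives of maxima goes back to \citet{Danskin67}. For bounded functions the derivative is due to \citet{Roemisch06}, following a communication of P.~Lachout. Our basic inequality is a fixed-step form of the two estimates in the proof of that result by \citet[Theorem 2.1]{CCR}. The use of a Lipschitz bound to pass from fixed to varying directions is from \citet{Shapiro90}. We follow FGP in splitting the supremum norm into a maximum and a minimax. Our treatment of $p < \infty$ is their dominated convergence argument with the cases merged.

Differentiation of maximin functions has long been known to be delicate; see \citet{Demyanov68, Demyanov70} and \citet{Pevnyi71}. We claim no priority for the idea of bounding upper and lower derivatives by means of near-optimal sets. \citet{Shapiro08} treats convex-concave problems. For continuous functions on compact sets, \citet{MeitzShapiro25} prove an upper bound like the one in~\eqref{dini} below, and show by example that it can be strict. We are not aware of an earlier statement of the exact conditions in Theorem~\ref{thm:sharp}.

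Section~\ref{sec:model} sets up the problem and two examples. Section~\ref{sec:diff} states the results, Section~\ref{sec:inference} records what they imply for limiting distributions, and Section~\ref{sec:conclusion} sums up. The proofs of the theorems are in the appendix.

\subsection*{Notation}
The bounded real functions on a set $T$ form the space $\ell^\infty(T)$, with supremum norm $\|\cdot\|_\infty$. We write $[a]_+$ for the positive part of $a$, $I(\cdot)$ for an indicator, and $\leadsto$ for weak convergence. A subscript such as $\gamma \leq \delta$ stands for the set of points at which the inequality holds.

\section{The model} \label{sec:model}

Let $U$ and $X$ be non-empty sets. To each $x \in X$ attach a non-empty choice set $A(x) \subseteq U$, and put $\gr A = \{(u, x) : u \in A(x)\}$. An objective function $f \in \ell^\infty(\gr A)$ has value function
\begin{equation*}
  \psi(f)(x) = \sup_{u \in A(x)} f(u, x).
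\end{equation*}
Given a finite measure $m$ on $X$ and $1 \leq p < \infty$, the four functionals studied by FGP are
\begin{equation*}
  \lambda_1(f) = \|\psi(f)\|_\infty, \quad \lambda_2(f) = \|[\psi(f)]_+\|_\infty, \quad \lambda_3(f) = \|\psi(f)\|_p, \quad \lambda_4(f) = \|[\psi(f)]_+\|_p,
\end{equation*}
where $\|\cdot\|_p$ is the norm of $L_p(m)$. The domain of $\lambda_3$ and $\lambda_4$ is the set of $f$ for which $\psi(f)$ is measurable, a requirement that is implicit in FGP.

The following examples show what can happen to $\lambda_1$. In both, $A(x) = U$ for every $x$.

\begin{example}[Two lines] \label{ex:lines}
Let $U = \{-1, 1\}$, $X = [-1, 1]$, $f(u, x) = ux - 1$ and $h(u, x) = u$. Up to a constant, $f$ is the objective function of \citet[Example 2.1]{MeitzShapiro25}. Here $\psi(f + th)(x) = |x + t| - 1$, so $\lambda_1(f + th) = 1$ for $0 \leq t \leq 1$. The derivative in direction $h$ is zero.
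\end{example}

\begin{example}[An oscillating cost] \label{ex:osc}
Let $U = X = [0, 1]$, and let $b(x) = x(3 + \sin \log x)$ with $b(0) = 0$. Note that $1 < b' < 5$ on $(0, 1]$. Take the Lipschitz function $f(u, x) = x - 1 - u b(x)$ and the direction $h(u, x) = u$. Then
\begin{equation*}
  \psi(f + th)(x) = x - 1 + [t - b(x)]_+.
\end{equation*}
For $0 < t \leq 1$ this function decreases up to $x_t = b^{-1}(t)$, increases afterwards, and is nonpositive at both endpoints. Hence $\lambda_1(f + th) = 1 - x_t$ and
\begin{equation*}
  \frac{\lambda_1(f + th) - \lambda_1(f)}{t} = -\frac{x_t}{b(x_t)} = -\frac{1}{3 + \sin \log x_t}.
\end{equation*}
As $t \to 0^+$ the quotient oscillates between $-1/2$ and $-1/4$, so there is no derivative in direction $h$.
\end{example}

\section{Differentiability properties} \label{sec:diff}

\subsection{Directional differentiability}

\begin{defn} \label{def:diff}
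Let $\phi$ be a real function on a subset $\bbD_\phi$ of a Banach space $\bbD$. Call $\phi$ \emph{Hadamard directionally differentiable} at $f \in \bbD_\phi$ tangentially to $\bbD_0 \subseteq \bbD$, with derivative $\phi_f': \bbD_0 \to \R$, when $\phi_f'$ is continuous and
\begin{equation*}
  \frac{\phi(f + t_n h_n) - \phi(f)}{t_n} \to \phi_f'(h)
\end{equation*}
whenever $t_n \to 0^+$, $h_n \to h \in \bbD_0$ and $f + t_n h_n \in \bbD_\phi$. If $\bbD_0$ is not mentioned, it is all of $\bbD$.
\end{defn}

Fix $f, h \in \ell^\infty(\gr A)$ and write $v = \psi(f)$, $\mu(f) = \sup_X v$ and $\iota(f) = \inf_X v$. The losses from a suboptimal choice in the inner maximization and in the outer minimization are
\begin{equation*}
  \rho(u, x) = v(x) - f(u, x), \qquad \gamma(x) = v(x) - \iota(f).
\end{equation*}
For $\epsilon > 0$ let $U_f(x, \epsilon) = \{u \in A(x) : \rho(u, x) \leq \epsilon\}$ and $A_f^\mu(\epsilon) = \{(u, x) \in \gr A : f(u, x) \geq \mu(f) - \epsilon\}$, and define
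\begin{equation*}
  H_\epsilon(x) = \sup_{u \in U_f(x, \epsilon)} h(u, x), \qquad \psi_f'(h)(x) = \lim_{\epsilon \to 0^+} H_\epsilon(x), \qquad \mu_f'(h) = \lim_{\epsilon \to 0^+} \sup_{A_f^\mu(\epsilon)} h.
\end{equation*}
The appendix verifies that the last two expressions are the derivatives their names suggest.

There are two candidates for the derivative of $\iota$. With $K(\delta, \epsilon) = \inf_{\gamma \leq \delta} H_\epsilon$, they are
\begin{equation*}
  \Dlo(h) = \lim_{\delta \to 0^+} \lim_{\epsilon \to 0^+} K(\delta, \epsilon), \qquad \Dup(h) = \lim_{\epsilon \to 0^+} \lim_{\delta \to 0^+} K(\delta, \epsilon).
\end{equation*}
All these limits exist by monotonicity. The limit in $\epsilon$ is an infimum and commutes with the infimum in $x$, so
\begin{equation} \label{Dlo}
  \Dlo(h) = \lim_{\delta \to 0^+} \inf_{\gamma \leq \delta} \psi_f'(h).
\end{equation}
In the notation of FGP, $-\iota(f)$ is $\sigma(-f)$ and $-\Dlo(h)$ is $\sigma_{(-f)}'(-h)$.

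\subsection{Directional differentiability of norms of value functions}

Let $X_0 = \{x : v(x) = 0\}$ and $U_f(X_0, \epsilon) = \{(u, x) : x \in X_0,\ u \in U_f(x, \epsilon)\}$. The first part of the next theorem refers to the following gap condition.
\begin{enumerate}
  \item[\textbf{G.}] For some $\eta > 0$, no $(u, x) \in \gr A$ has both $0 < \rho(u, x) \leq \eta$ and $0 < \gamma(x) \leq \eta$.
\end{enumerate}
It holds, for instance, when $v$ is constant or $X$ is finite. The next two theorems and their parts are numbered as in FGP.

\begin{thm} \label{thm:sup}
Let $f \in \ell^\infty(\gr A)$.
\begin{enumerate}
  \item If $\mu(f) > -\iota(f)$ or \textbf{G} holds, then $\lambda_1$ is Hadamard directionally differentiable at $f$, with
  \begin{equation} \label{lambda1}
    \lambda_{1f}'(h) = \begin{cases} \mu_f'(h), & \mu(f) > -\iota(f), \\ \max\{\mu_f'(h), -\Dlo(h)\}, & \mu(f) = -\iota(f), \\ -\Dlo(h), & \mu(f) < -\iota(f). \end{cases}
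  \end{equation}
  For arbitrary $f$ the same holds tangentially to $\{h : \Dlo(h) = \Dup(h)\}$.
  \item If $v \equiv 0$, then $\lambda_1$ is Hadamard directionally differentiable at $f$, with
  \begin{equation*}
    \lambda_{1f}'(h) = \max\Big\{ \lim_{\epsilon \to 0^+} \sup_X H_\epsilon,\ \lim_{\epsilon \to 0^+} \sup_X (-H_\epsilon) \Big\} = \lim_{\epsilon \to 0^+} \|H_\epsilon\|_\infty.
  \end{equation*}
  \item The map $\lambda_2$ is Hadamard directionally differentiable at $f$. Its derivative is $\mu_f'(h)$, $[\mu_f'(h)]_+$ or $0$ according as $\mu(f)$ is positive, zero or negative.
  \item In particular, if $v \leq 0$, then $\lambda_{2f}'(h) = 0$ when $\mu(f) < 0$, and when $\mu(f) = 0$,
  \begin{equation} \label{lambda2}
    \lambda_{2f}'(h) = \lim_{\epsilon \to 0^+} \sup_{A_f^\mu(\epsilon)} [h]_+.
  \end{equation}
  If $v$ is bounded away from zero on $X \setminus X_0$, then $U_f(X_0, \epsilon)$ may replace $A_f^\mu(\epsilon)$ in~\eqref{lambda2}.
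\end{enumerate}
\end{thm}

FGP assert~\eqref{lambda1} for all $f$ and $h$, and they make the replacement in part 4 without a condition on $v$. Parts 2 and 3 are exactly their statements.

\begin{thm} \label{thm:lp}
Let $f \in \ell^\infty(\gr A)$ have a measurable value function $v$. Then $\lambda_3$ and $\lambda_4$ are Hadamard directionally differentiable at $f$, tangentially to the set of $h$ for which $w = \psi_f'(h)$ is measurable. This set contains the limit of every sequence $h_n$ allowed by Definition~\ref{def:diff}. The derivatives are as follows.
\begin{enumerate}
  \item If $\lambda_3(f) > 0$, then $\displaystyle \lambda_{3f}'(h) = \lambda_3(f)^{1-p} \int_{v \neq 0} \sgn(v) |v|^{p-1} w \ud m + I(p = 1) \int_{X_0} |w| \ud m$.
  \item If $\lambda_3(f) = 0$, then $\lambda_{3f}'(h) = \|w\|_p$.
  \item If $\lambda_4(f) > 0$, then $\displaystyle \lambda_{4f}'(h) = \lambda_4(f)^{1-p} \int_{v > 0} v^{p-1} w \ud m + I(p = 1) \int_{X_0} [w]_+ \ud m$.
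  \item If $\lambda_4(f) = 0$, then $\lambda_{4f}'(h) = \big( \int_{X_0} [w]_+^p \ud m \big)^{1/p}$.
\end{enumerate}
\end{thm}

These are the formulas of FGP apart from the two terms containing $I(p = 1)$. Each of those integrals equals $m(X_0)$ when $h \equiv 1$. Thus for $p = 1$ they can be dropped for all $h$ if and only if $m(X_0) = 0$.

The next theorem shows that the conditions added in Theorem~\ref{thm:sup} are also necessary, and settles what happens without them. It is not used in proving the two theorems above. Define
\begin{equation*}
  \kappa(f) = \lim_{\eta \to 0^+} \sup \left\{ \frac{\rho(u, x)}{\gamma(x)} : (u, x) \in \gr A,\ \rho(u, x) \leq \eta,\ 0 < \gamma(x) \leq \eta \right\} \in [0, \infty],
\end{equation*}
where an empty supremum counts as zero. Condition \textbf{G} implies $\kappa(f) = 0$.

\begin{thm} \label{thm:sharp}
Let $f \in \ell^\infty(\gr A)$.
\begin{enumerate}
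  \item If $\mu(f) \leq -\iota(f)$ and \textbf{G} fails, then for some $h$ the difference quotients of $\lambda_1$ do not converge to the right-hand side of~\eqref{lambda1}.
  \item If $\mu(f) \leq -\iota(f)$, then $\lambda_1$ is Hadamard directionally differentiable at $f$ if and only if $\kappa(f) \leq 1$. In that case the derivative is given by~\eqref{lambda1} with $\Dup$ in place of $\Dlo$.
  \item If $\mu(f) = 0$ and $v$ is not bounded away from zero on $X \setminus X_0$, then replacing $A_f^\mu(\epsilon)$ by $U_f(X_0, \epsilon)$ makes~\eqref{lambda2} false for some $h$.
\end{enumerate}
\end{thm}

Thus, whenever $\lambda_1$ is Hadamard directionally differentiable, its derivative is the expression of FGP with the limits in $\delta$ and $\epsilon$ taken in the opposite order.

Like the statements of FGP, Theorem~\ref{thm:sharp} concerns all bounded directions. More can be true on a smaller set of directions. For instance, the replacement in~\eqref{lambda2} is harmless when $\gr A$ is compact and $f$ and $h$ are continuous. In that case $\{f = 0\} \subseteq U_f(X_0, \epsilon) \subseteq A_f^\mu(\epsilon)$, and the compact sets on the right decrease to the set on the left.

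\begin{exone}[Two lines, continued]
Here $\mu(f) = 0$, $\iota(f) = -1$ and $\gamma(x) = |x|$. The function $\psi_f'(h)$ equals $-1$ for $x < 0$ and $1$ for $x \geq 0$, so $\Dlo(h) = -1$. Formula~\eqref{lambda1} would give $1$, although the derivative is $0$. The example also locates the gap in the proof of FGP's Lemma B.1. That proof discards suboptimal $u$ as $t \to 0^+$ for each fixed $x$, and then applies the conclusion at moving points $x$. In this example the minimizer is $x = -t$, where the suboptimal choice $u = 1$ matters for every small $t$.
\end{exone}

\section{Inference} \label{sec:inference}

We use the following form of the delta method \citep[Theorem 2.1]{FangSantos19}. Suppose $\phi$ satisfies Definition~\ref{def:diff}, the estimators $f_n$ take values in $\bbD_\phi$, and $r_n(f_n - f) \leadsto \calG$, where $r_n \to \infty$ and $\calG$ is tight with support in $\bbD_0$. Then $r_n(\phi(f_n) - \phi(f)) \leadsto \phi_f'(\calG)$. Together with Section~\ref{sec:diff} this gives the next result at once.

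\begin{cor}
Let $r_n(f_n - f) \leadsto \calG$ in $\ell^\infty(\gr A)$, with $r_n \to \infty$ and $\calG$ tight. If $j = 1$, assume that $\mu(f) > -\iota(f)$, or that $\kappa(f) \leq 1$, or that $\Dlo = \Dup$ on the support of $\calG$. If $j \in \{3, 4\}$, assume that $\psi(f)$ and $\psi(f_n)$ are measurable on $X$, as is $\psi_f'(h)$ for $h$ in the support of $\calG$. Then, for $j \in \{1, \ldots, 4\}$ and with the derivatives of Section~\ref{sec:diff},
\begin{equation*}
  r_n(\lambda_j(f_n) - \lambda_j(f)) \leadsto \lambda_{jf}'(\calG).
\end{equation*}
\end{cor}

The null limits that FGP report for $\lambda_1$, $\lambda_3$ and $\lambda_4$ in their Corollary 4.2 are therefore correct, while the one for $\lambda_2$ should in general use~\eqref{lambda2}. Their Theorem 4.1 places no condition on $f$ when $j = 1$, but some condition is needed.

\begin{extwo}[An oscillating cost, continued]
Let $\bar{Z}_n$ be the mean of $n$ independent standard normal variables and put $f_n = f + \bar{Z}_n h$. For every $n$, $\sqrt{n}(f_n - f)$ is distributed as $Zh$ with $Z$ standard normal. When $\bar{Z}_n \leq 1$ we have $\lambda_1(f_n) - \lambda_1(f) = -b^{-1}([\bar{Z}_n]_+)$. Hence for each $y > 0$,
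\begin{equation*}
  P\left\{ \sqrt{n}(\lambda_1(f_n) - \lambda_1(f)) \leq -y \right\} = P\left\{ Z \geq y \left( 3 + \sin \log (y / \sqrt{n}) \right) \right\} + o(1).
\end{equation*}
The right-hand side converges for no $y > 0$, so the statistic has no limiting distribution.
\end{extwo}

\section{Conclusion} \label{sec:conclusion}

The derivatives of norms of value functions follow from one inequality for suprema, which can be nested because it holds at a fixed step size. The $L_p$ functionals and the one-sided supremum are directionally differentiable throughout their domains. The two-sided supremum is directionally differentiable exactly when $\mu(f) > -\iota(f)$ or $\kappa(f) \leq 1$. This includes the case $\psi(f) \equiv 0$ on which uniform confidence bands are based.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\begin{lem} \label{lem}
Let $S$ be a non-empty set, let $g, k \in \ell^\infty(S)$, and put $S_\epsilon = \{g \geq \sup_S g - \epsilon\}$. If $t, \epsilon > 0$ and $2t\|k\|_\infty \leq \epsilon$, then
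\begin{equation*}
  \lim_{\eta \to 0^+} \sup_{S_\eta} k \;\leq\; \frac{\sup_S (g + tk) - \sup_S g}{t} \;\leq\; \sup_{S_\epsilon} k.
\end{equation*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem}]
The middle term is the supremum over $S$ of $k - (\sup_S g - g)/t$. On $S_\eta$ this function is at least $k - \eta/t$, which gives the first inequality. On $S_\epsilon$ it is at most $k$, and off $S_\epsilon$ it is at most $\|k\|_\infty - \epsilon/t \leq -\|k\|_\infty$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
The maps $\psi$, $\mu$, $\iota$, $\lambda_1$ and $\lambda_2$ are $1$-Lipschitz, so their difference quotients are $1$-Lipschitz in the direction. It therefore suffices to find the limits as $t \to 0^+$ for fixed $h$. Choose $M > \|h\|_\infty$ and let
\begin{equation*}
  q_t = \frac{\psi(f + th) - v}{t}, \qquad Q_t = \frac{\iota(f + th) - \iota(f)}{t}.
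\end{equation*}

Apply Lemma~\ref{lem} three times with $\epsilon = 2Mt$. Taking $S = \gr A$ and $(g, k) = (f, h)$ shows that $(\mu(f + th) - \mu(f))/t \to \mu_f'(h)$. Taking $S = A(x)$ and $(g, k) = (f(\cdot, x), h(\cdot, x))$ gives
\begin{equation} \label{inner}
  \psi_f'(h) \leq q_t \leq H_{2Mt} \quad \text{on } X.
\end{equation}
In particular $\|q_t\|_\infty \leq M$ and $q_t \to \psi_f'(h)$ pointwise. Finally, take $S = X$ and $(g, k) = (-v, -q_t)$, so that $g + tk = -\psi(f + th)$. Combined with~\eqref{inner}, this gives
\begin{equation*}
  \inf_{\gamma \leq 2Mt} \psi_f'(h) \;\leq\; \inf_{\gamma \leq 2Mt} q_t \;\leq\; Q_t \;\leq\; \lim_{\delta \to 0^+} \inf_{\gamma \leq \delta} q_t \;\leq\; \lim_{\delta \to 0^+} K(\delta, 2Mt).
\end{equation*}
Letting $t \to 0^+$ and recalling~\eqref{Dlo},
\begin{equation} \label{dini}
  \Dlo(h) \leq \liminf_{t \to 0^+} Q_t \leq \limsup_{t \to 0^+} Q_t \leq \Dup(h).
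\end{equation}

Now $\lambda_1 = \max\{\mu, -\iota\}$ and $\lambda_2 = \max\{\mu, 0\}$. If one entry of such a maximum is strictly larger at $f$, it remains so near $f$. If the entries are tied, the difference quotient of the maximum is the maximum of their difference quotients. This proves part 3 and~\eqref{lambda2}. It also proves~\eqref{lambda1} whenever $\mu(f) > -\iota(f)$ or $\Dlo(h) = \Dup(h)$.

Under \textbf{G}, $U_f(x, \epsilon) = U_f(x, \eta)$ whenever $0 < \gamma(x) \leq \eta$ and $0 < \epsilon \leq \eta$. So for $\delta, \epsilon \leq \eta$, with $\inf \varnothing = \infty$,
\begin{equation*}
  K(\delta, \epsilon) = \min\Big\{ \inf_{\gamma = 0} H_\epsilon,\ \inf_{0 < \gamma \leq \delta} H_\eta \Big\}.
\end{equation*}
One entry depends only on $\epsilon$ and the other only on $\delta$. Hence $\Dlo = \Dup$, which completes part 1.

If $v \equiv 0$, then \textbf{G} holds, $\mu(f) = \iota(f) = 0$, $K(\delta, \epsilon) = \inf_X H_\epsilon$ and $\sup_{A_f^\mu(\epsilon)} h = \sup_X H_\epsilon$. Part 2 is then the middle case of~\eqref{lambda1}. For the last claim of part 4, note that $A_f^\mu(\epsilon) = U_f(X_0, \epsilon)$ when $\mu(f) = 0$ and $v < -\epsilon$ off $X_0$.
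\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $t_n \to 0^+$ and $h_n \to h$, with each $v_n = \psi(f + t_n h_n)$ measurable. The function $(v_n - v)/t_n$ is within $\|h_n - h\|_\infty$ of $q_{t_n}$. By~\eqref{inner} it converges boundedly and pointwise to $w$, so $w$ is measurable.

Let $N(a) = |a|$ if $j = 3$ and $N(a) = [a]_+$ if $j = 4$. Then $z_n = (N(v_n) - N(v))/t_n$ converges boundedly and pointwise to the function $z$ that equals $N(w)$ on $X_0$ and $N'(v) w$ elsewhere.

If $\lambda_j(f) = 0$, then $N(v) = 0$ almost everywhere, and the difference quotient of $\lambda_j$ is $\|z_n\|_p$. It tends to $\|z\|_p$ by bounded convergence, which gives parts 2 and 4.

Suppose $\lambda_j(f) > 0$. By the mean value theorem, $(N(v_n)^p - N(v)^p)/t_n$ converges boundedly and pointwise to $p N(v)^{p-1} z$, where $0^0 = 1$. Integrating, and then differentiating the $p$-th root at $\lambda_j(f)^p > 0$, we obtain the limit
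\begin{equation*}
  \lambda_{jf}'(h) = \lambda_j(f)^{1-p} \int_X N(v)^{p-1} z \ud m.
\end{equation*}
Separating $X_0$ from its complement gives parts 1 and 3. All four derivatives are continuous because $h \mapsto \psi_f'(h)$ is $1$-Lipschitz in the supremum norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Keep the notation of the proof of Theorem~\ref{thm:sup}, and write $Q_t = \inf_X T_t$, where
\begin{equation*}
  T_t(x) = \frac{\gamma(x)}{t} + q_t(x) = \sup_{u \in A(x)} \left\{ h(u, x) + \frac{\gamma(x) - \rho(u, x)}{t} \right\}.
\end{equation*}

\emph{Sufficiency in part 2.} Suppose $\kappa(f) \leq 1$ and fix $c > 0$. Choose $\eta > 0$ such that $\rho \leq (1 + c)\gamma$ wherever $\rho \leq \eta$ and $0 < \gamma \leq \eta$. For $2Mt \leq \eta$ there are three cases.
\begin{itemize}
  \item If $\gamma(x) = 0$, then $T_t(x) \geq \psi_f'(h)(x) \geq \Dup(h)$, since $H_\epsilon(x) \geq K(\delta, \epsilon)$ for all $\delta$ and $\epsilon$.
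  \item If $\gamma(x) > 2Mt$, then $T_t(x) \geq M \geq \Dup(h)$.
  \item If $0 < \gamma(x) \leq 2Mt$, then restricting $u$ to $U_f(x, \eta)$ gives $T_t(x) \geq K(2Mt, \eta) - 2Mc$.
\end{itemize}
Since $\lim_{t \to 0^+} K(2Mt, \eta) \geq \Dup(h)$ and $c$ is arbitrary, $\liminf_{t \to 0^+} Q_t \geq \Dup(h)$. By~\eqref{dini}, $Q_t \to \Dup(h)$. The derivative of $\lambda_1 = \max\{\mu, -\iota\}$ follows as before.

\emph{Part 1 and necessity in part 2.} Suppose $\mu(f) \leq -\iota(f)$ and \textbf{G} fails. There are points $(u_n, x_n)$ at which $\rho_n = \rho(u_n, x_n)$ and $\gamma_n = \gamma(x_n)$ are positive and tend to zero. If $\kappa(f) > 1$, choose them so that also $\gamma_n \leq \theta \rho_n$ for a fixed $\theta < 1$. Since $v$ is not constant, $\iota(f) < \mu(f) \leq -\iota(f)$, so $\iota(f) < 0$. Passing to a subsequence, we may assume that
\begin{equation*}
  v(x_n) < 0 \quad \text{and} \quad \max\{\rho_{n+1}, \gamma_{n+1}\} \leq \gamma_n / (n + 1) \quad \text{for all } n \geq 1.
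\end{equation*}
In particular the $x_n$ are distinct. Define
\begin{equation*}
  h(u, x) = \begin{cases} -1, & v(x) \geq 0, \\ 0, & x = x_n \text{ and } u \neq u_n \text{ for some } n, \\ 1, & \text{otherwise.} \end{cases}
\end{equation*}
Let $0 < 2t \leq -\iota(f)$. Then
\begin{equation*}
  \mu(f + th) \leq \max\{\mu(f) - t,\ t\} \leq -\iota(f) - t \leq -\iota(f + th),
\end{equation*}
so the difference quotient of $\lambda_1$ is $-Q_t$. Moreover $T_t(x) \geq 1$ if $x$ is not one of the $x_k$. Because $\rho_k > 0$, deleting $u_k$ from $A(x_k)$ does not change the supremum of $f(\cdot, x_k)$, and therefore
\begin{equation*}
  T_t(x_k) = \gamma_k / t + [1 - \rho_k / t]_+.
\end{equation*}
At $t = \gamma_n$, the first term is at least $1$ for $k \leq n$, and the second is at least $1 - 1/n$ for $k > n$. Hence $\limsup_{t \to 0^+} Q_t \geq 1$.

On the other hand, $\psi_f'(h)(x_n) = 0$ for all $n$, so $\Dlo(h) \leq 0$ by~\eqref{Dlo}. The right-hand side of~\eqref{lambda1} is thus nonnegative and cannot be the limit of $-Q_t$. This proves part 1. If $\kappa(f) > 1$, then at $t = \rho_n$ we also have $Q_t \leq T_t(x_n) = \gamma_n / \rho_n \leq \theta < 1$, so $Q_t$ has no limit. This completes part 2.

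\emph{Part 3.} Take $h(u, x) = I(x \notin X_0)$. Every $A_f^\mu(\epsilon)$ contains a point with $x \notin X_0$, so $\lambda_{2f}'(h) = 1$ by~\eqref{lambda2}. But $h$ vanishes on the possibly empty set $U_f(X_0, \epsilon)$.
\end{proof}

\end{document}
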